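# SHARP LIMITS OF MODEL-FREE SCREENING WITH POLYNOMIAL QUANTILE FUNCTIONS AND INDEPENDENT COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Guarantees for variable screening usually assume that every informative variable has a marginal signal. We determine what screening costs when the signal is imposed on the gradients of the conditional quantile functions instead. Suppose that the $p$ covariates are independent with densities bounded below on an interval, the response has a bounded fourth moment, each quantile function has degree at most $r$ in each covariate, and each informative gradient has $L^2$ norm at least $\rho$. A linear-time marginal rule then recovers the informative variables from $O(\rho^{-4r}\log p)$ observations. Our main result is that this order is sharp for every fixed $r$, when $\rho$ is small and $p$ is large. It cannot be improved by a screening rule of any fixed interaction order that retains at most $p^{1-\alpha}$ variables, with $\alpha>0$ fixed. If learning sparse parities with noise is hard, it also cannot be improved by any algorithm whose running time is a power of $p$ that does not depend on the sparsity. Exhaustive search needs only $O(\rho^{-2}\log p)$ observations on the same examples. For a Gaussian kernel of fixed bandwidth on two informative variables, marginal screening can require $\exp(c\rho^{-2})\log p$ observations.

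*Key words and phrases:* Computational lower bound, learning gradients, quantile regression, reproducing kernel Hilbert space (RKHS), sparse parity, sure screening.

## 1. Introduction

A covariate can affect the spread or shape of a response as well as its mean. Model-free variable selection therefore looks for all the covariates on which the conditional distribution depends. When the number $p$ of candidates is large, this has to be done without searching over all small subsets.

He, Wang and Lv (2018) approached the problem through the gradients of several conditional quantile functions in an RKHS. Their consistency theory is for fixed $p$. For growing $p$, they suggested applying a model-free screening method first and learning gradients on the variables that survive. Later kernel methods (Chen, He and Wang (2021); He, Wang and Lv (2021)) are cheaper to compute and come with sufficient conditions for consistency. These results do not say how many observations the screening route needs under an RKHS quantile model.

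The screening literature does not answer this either. Following Fan and Lv (2008), model-free rules have been based on distance correlation (Li, Zhong and Zhu (2012)), marginal quantile regression (He, Wang and Hong (2013)) and Kolmogorov distances (Mai and Zou (2015)). Their guarantees assume that the marginal utility of each informative variable is large, which a large gradient does not imply.

The closest positive result is due to Andoni et al. (2014). They learn sparse polynomials of independent uniform or Gaussian variables, observed with additive noise, by correlating the squared response with orthogonal polynomials. Squared responses are also used for interaction screening by Kong et al. (2017). On the negative side, Klivans and Kothari (2014) embed noisy sparse parities in Gaussian space to prove hardness of agnostic learning, where the model may be misspecified. Joshi, Misiakiewicz and Srebro (2024) characterize the power of $p$ in the statistical query complexity of support recovery under product designs. Their model is held fixed, so the effect of signal strength is absorbed in constants.

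We find the exact effect of signal strength for the product polynomial kernel of degree $r$. With independent continuous covariates and a moment bound, a quantile gradient of size $\rho$ forces a marginal signal of size $\rho^{2r}$. Hence $O(\rho^{-4r}\log p)$ observations suffice for marginal screening. This upper bound uses the squaring idea of Andoni et al. (2014), together with an extrapolation argument that gives the exponent.

The main contribution is the matching lower bound. For every $r$, we construct sparse, smooth, correctly specified quantile models that lie within $\chi^2$ divergence $O(\rho^{4r})$ of models that can be simulated from noisy parities. This gives an unconditional lower bound for screening of any fixed order. Under the sparse parity hypothesis of Section 2.2, it also gives one for general fast algorithms. Both bounds include the factor $\log p$.

To our knowledge, neither the exponent $4r$ nor its optimality was known for general $r$. Its growth with $r$ is a cost of being model-free. With uniform covariates, bounded sparsity and additive independent errors, we show that a linear-time method attains the exponent $4$ at every degree.

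Section 2 describes the procedures under study, and Section 3 states the bounds. Section 4 constructs the least favorable examples, and Section 5 is a brief summary. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Informative variables and signal strength

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\dots,X_p)\in[-1,1]^p$ and $Y\in\mathbb R$. Write $Q_\tau(\mathbf x)$ for the $\tau$-th conditional quantile, $\partial_l=\partial/\partial x_l$, and $\|g\|^2=Eg(\mathbf X)^2$. The signal of $X_l$ is
$$
\beta_l=\Big(\int_0^1\|\partial_lQ_\tau\|^2\,d\tau\Big)^{1/2}.
$$
The active set is $\mathcal A^*=\{l:\beta_l>0\}$, and $p_0=|\mathcal A^*|$.

We mainly use the kernel
$$
K_r(\mathbf x,\mathbf u)=\prod_{l=1}^p(1+x_lu_l)^r,\qquad r\ge1 .
$$
Its RKHS $\mathcal H_{K_r}$ consists of the polynomials of degree at most $r$ in each variable. Interactions of every order are allowed.

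### 2.2. Screening rules and sparse parities

A *screening rule of order $q$* computes a real statistic $\widehat\omega_S$ for each nonempty $S\subset\{1,\dots,p\}$ with $|S|\le q$. This may be any function of $(\mathbf x_{i,S},y_i)_{i\le n}$. Variable $l$ receives the score $\max_{S\ni l}\widehat\omega_S$. We write $\widehat{\mathcal A}_D$ for the $D$ variables with the highest scores, with ties broken by index.

The three model-free rules cited in Section 1 have order one. A rule that thresholds the scores and retains at most $D$ variables returns a subset of $\widehat{\mathcal A}_D$.

Iterative procedures, such as that of Hao and Zhang (2014), are not of this form. To cover them, we use the *$k$-sparse parity problem on $N$ bits*. An unknown set $I\subset\{1,\dots,N\}$ has $k$ elements. One may request independent examples $(\boldsymbol\xi,\ell)$, where
$$
\boldsymbol\xi\sim\mathrm{Unif}\{-1,1\}^N,\qquad \ell=\epsilon\prod_{h\in I}\xi_h ,
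$$
and $\epsilon$ is an independent sign with $P(\epsilon=-1)=1/4$. To solve the problem is to output $I$ with probability at least $2/3$, for every $I$.

**Sparse parity hypothesis.** For every $\gamma>0$ there is a $k\geq 2$ for which the $k$-sparse parity problem cannot be solved in time $O(N^\gamma)$.

This is a weak form of the standard conjecture that time $N^{\Omega(k)}$ is necessary; see Klivans and Kothari (2014). The algorithm of Valiant (2015) takes time about $N^{0.8k}$ for large $k$. We count an arithmetic operation, or a draw from an explicitly given distribution of fixed dimension, as one step. The values of $n$ and $\rho$ are supplied to all algorithms.

### 2.3. Computing algorithm

Consider the marginal utility
$$
\omega_l=\max_{1\le j\le 2r}\big|\mathrm{Cov}(Y^2,X_l^j)\big| .
$$
We estimate the covariances by medians of means (Lugosi and Mendelson (2019)).

**Algorithm 1.** Given $r$, a level $\delta\in(0,1)$ and a threshold $\lambda$:

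1. Set $G=\lceil 8\log(2rp/\delta)\rceil$. Form $G$ groups of $\lfloor n/(2G)\rfloor$ pairs of observations, using no observation twice.
2. For $l\le p$ and $j\le 2r$, average $\frac12(y_i^2-y_{i'}^2)(x_{il}^j-x_{i'l}^j)$ over the pairs $(i,i')$ in each group. Let $\widehat\omega_{lj}$ be the median of the $G$ averages.
3. Set $\widehat\omega_l=\max_j|\widehat\omega_{lj}|$ and return $\{l:\widehat\omega_l>\lambda\}$.

The scores $\widehat\omega_l$ define a rule of order one, and the cost is $O(rnp)$.

## 3. Sample Size Bounds

**Assumption 1.** *The covariates are independent, each has a density that is at least $\kappa\in(0,1/2]$ on $[-1,1]$, and $EY^4\le1$.*

**Assumption 2.** *For every $\tau\in(0,1)$, $Q_\tau\in\mathcal H_{K_r}$.*

**Assumption 3.** *For every $l\in\mathcal A^*$, $\beta_l\ge\rho$, where $0<\rho\le1$.*

Let $\mathcal P_r(\rho)$ be the class of laws satisfying these assumptions. The covariate densities need not be known, and the moment bound fixes the scale of the response. There is no condition on $p_0$ or on marginal dependence, and $Y$ need not have a conditional density.

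**Theorem 1.** *There are $c_1,c_2>0$, depending only on $r$ and $\kappa$, such that under Assumptions 1 and 2,*
$$
\omega_l=0\quad(l\notin\mathcal A^*),\qquad \omega_l\ge c_1\beta_l^{2r}\quad(l\in\mathcal A^*).
$$
*If Assumption 3 also holds and $n\ge c_2\rho^{-4r}\log(2p/\delta)$, then Algorithm 1 with $\lambda=c_1\rho^{2r}/2$ returns $\mathcal A^*$ with probability at least $1-\delta$.*

On this event every informative variable outranks every other variable. The ranking itself does not use $\rho$.

Some tail condition is needed. Let $V$ be standard Cauchy and independent of a uniform $\mathbf X$. Put $t=X_1X_2/2$ and $Y=V+t(1+V^2)^{1/2}$. The response is increasing in $V$, so Assumption 2 holds with $r=1$. Substituting $V=\tan\vartheta$ gives
$$
P(Y\le y\mid\mathbf X)=\frac12+\frac1\pi\Big\{\arctan y-\arcsin\frac{t}{(1+y^2)^{1/2}}\Big\}.
$$
The last term is odd in $t$, so $Y$ is independent of each single covariate.

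The next two theorems are the main results.

**Theorem 2.** *Fix $r,q\ge1$. There are $\rho_0,c,C>0$, depending only on $r$ and $q$, with the following property. Let $\rho\le\rho_0$, $\alpha\in(0,1)$, $p\ge r(q+1)$ and*
$$
n\le c\,\alpha\,\rho^{-4r}\log p .
$$
*For every screening rule of order $q$, there is a law in $\mathcal P_r(\rho)$ with $p_0=r(q+1)$ under which*
$$
P\big(\widehat{\mathcal A}_{\lfloor p^{1-\alpha}\rfloor}\cap\mathcal A^*\ne\emptyset\big)\le Cp^{-\alpha/4}. \tag{3.1}
$$

Thus, for large $p$, the retained variables typically include no informative variable at all. A second stage confined to them cannot succeed.

**Theorem 3.** *Fix $r\ge1$ and $k\ge2$. There are $\rho_0,c,C>0$, depending only on $r$ and $k$, with the following property. Let $\rho\le\rho_0$, $p\ge rk$ and $n\le c\rho^{-4r}\log p$. Suppose that an algorithm with running time $\mathcal T\ge np$ returns $\mathcal A^*$ with probability at least $1/2$ under every law in $\mathcal P_r(\rho)$ with $p_0=rk$. Then the $k$-sparse parity problem on $\lfloor p/r\rfloor$ bits can be solved in time $Cp^{1/2}\mathcal T$.*

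Under the sparse parity hypothesis, it follows that for every $\gamma$ there is a fixed sparsity at which algorithms running in time $O(p^\gamma)$ need order $\rho^{-4r}\log p$ observations. Theorem 1 attains this order in linear time, with a constant that does not depend on the sparsity.

The proofs of Theorems 2 and 3 use only the laws of Example 1 below, and these are very regular. They satisfy Assumptions 1, 2 and 6 of He, Wang and Lv (2018). Each informative variable has a signal of at least $\rho$ at every quantile level and in the conditional mean.

We next give two benchmarks for the exponent $4r$.

**Theorem 4.** *Consider a law in $\mathcal P_r(\rho)$ with uniform covariates and $p_0\le d_0$, where $d_0$ is known. Let $\mu(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$. There is a $C=C(r,d_0)$ such that $\mathcal A^*$ can be recovered with probability at least $1-\delta$ in each of the following cases.*

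*(a) If $\|\partial_l\mu\|\ge\rho$ for all $l\in\mathcal A^*$, then $n\ge C\rho^{-2}\log(2p/\delta)$ suffices, in time $Cnp^{d_0}$.*

*(b) If $Y-\mu(\mathbf X)$ is independent of $\mathbf X$, then $n\ge C\rho^{-4}\log(2p/\delta)$ suffices, in time $Cnp$.*

Part (a) applies to Example 1. On those laws, screening therefore loses a factor of order at least $\rho^{-(4r-2)}$ relative to exhaustive search.

For $r=1$, Example 1 has additive independent errors, and $\mathcal P_1(\rho)\subset\mathcal P_r(\rho)$ for all $r$. So the exponent in part (b) is sharp in the sense of Theorem 3. Letting the error distribution depend on the covariates raises the optimal exponent for fast algorithms from $4$ to $4r$.

The experiments of He, Wang and Lv (2018) use the Gaussian kernel $K(\mathbf x,\mathbf u)=\exp(-|\mathbf x-\mathbf u|^2/\sigma^2)$. Functions in its RKHS extend analytically and vanish at infinity, so a nonzero one cannot ignore a coordinate. We therefore place this kernel on the active coordinates. Let $\mathcal G_k(\rho)$ be the class of laws with uniform covariates, $EY^4\le1$, $p_0=k$ and signals at least $\rho$, for which
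$$
Y=\mu(\mathbf X_{\mathcal A^*})+\varepsilon,\qquad \|\mu\|_{\mathcal H_K}\le1,\qquad \varepsilon\text{ is independent of }\mathbf X .
$$

**Theorem 5.** *Fix $\sigma>0$ and $k\ge2$. There are $\rho_0,c,C>0$, depending only on $\sigma$ and $k$, such that the following hold whenever $\rho\le\rho_0$, $\alpha\in(0,1)$, $p\ge k$ and*
$$
n\le(\alpha/2)\exp(c\rho^{-4/k})\log p .
$$

*(a) For every screening rule of order $k-1$, (3.1) holds under some law in $\mathcal G_k(\rho)$.*

*(b) If an algorithm with running time $\mathcal T\ge np$ returns $\mathcal A^*$ with probability at least $1/2$ throughout $\mathcal G_k(\rho)$, then the $k$-sparse parity problem on $p$ bits can be solved in time $Cp^{1/2}\mathcal T$.*

For this kernel, no sample size of the form $\rho^{-O(1)}\log p$ guarantees sure screening by a rule of fixed order. We do not claim that the exponent $4/k$ is optimal.

## 4. Least Favorable Examples

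### 4.1. Masked families

Fix $d\ge1$ and $k\ge2$, and let $p\ge dk$. Divide the first $dN$ variables into $N=\lfloor p/d\rfloor$ blocks $B_1,\dots,B_N$ of size $d$, and write $\mathbf z_h=\mathbf x_{B_h}$. For a $k$-element set $I\subset\{1,\dots,N\}$, put $A_I=\bigcup_{h\in I}B_h$.

Consider laws $\widetilde P_I$ with uniform covariates and conditional densities
$$
f_0(y)\Big\{1+\mathrm{Re}\sum_\nu c_\nu(y)\prod_{h\in I}w_\nu(\mathbf z_h)\Big\}. \tag{4.1}
$$
The sum is finite or countable. The density $f_0$ and the complex functions $c_\nu,w_\nu$ do not depend on $I$, and they satisfy
$$
|w_\nu|\le1,\qquad Ew_\nu(\mathbf X_{B_h})=0,\qquad \int c_\nu f_0=0,\qquad \sum_\nu\|c_\nu\|_\infty\le2^{-k-1}. \tag{4.2}
$$
Under $\widetilde P_I$, omitting any one active block leaves the response independent of the remaining covariates.

We call a family $\{P_I\}$ *$\eta$-masked* if there are such laws with
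$$
\chi^2(P_I,\widetilde P_I)=\int\big(dP_I/d\widetilde P_I-1\big)^2d\widetilde P_I\le\eta\qquad\text{for all } I .
$$

**Proposition 1.** *Let $\{P_I\}$ be $\eta$-masked, and let $\alpha\in(0,1)$.*

*(a) If $n\eta\le(\alpha/2)\log p$, then for every screening rule of order less than $k$ there is an $I$ with*
$$
P_I^n\big(\widehat{\mathcal A}_{\lfloor p^{1-\alpha}\rfloor}\cap A_I\ne\emptyset\big)\le k(2d)^{1/2}p^{-\alpha/4}.
$$

*(b) Let $n\eta\le\frac12\log p$. If an algorithm with running time $\mathcal T\ge np$ returns $A_I$ with $P_I^n$-probability at least $1/2$ for every $I$, then the $k$-sparse parity problem on $N$ bits can be solved in time $C(d,k)p^{1/2}\mathcal T$.*

It remains to find masked families whose quantile functions lie in the RKHS.

### 4.2. The polynomial kernel

Let $F(u)=1/(1+e^{-u})$ and $f=F(1-F)$. From now on, $V$ has the logistic density $f$ and is independent of $\mathbf X$. We write $\mathrm i$ for the imaginary unit.

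The key step is to perturb $V$ by a polynomial of degree $r$ in a complex parameter $t$ and its conjugate. After averaging over the phase of $t$, the effect on the density must vanish below order $2r$. Truncating an exactly masked model would only cancel the terms through order $r$. The higher terms have to be cancelled by products of lower ones.

**Lemma 1.** *For each $r\ge1$, there are $t_0,C>0$ and a real-valued function $\Phi(u,t)$ on $\mathbb R\times\mathbb C$ with the following properties.*

*(i) $\Phi$ is a polynomial in $(F(u),t,\bar t)$. Every term of $\Phi-t-\bar t$ has total degree between $2$ and $r$ in $(t,\bar t)$.*

*(ii) For $|t|\le t_0$, $|\Phi|\le1$ and $|\partial\Phi/\partial u|\le1/2$.*

*(iii) For $|t|\le t_0$, the density $f(\cdot\,;t)$ of $V+\Phi(V,t)$ satisfies*
$$
\Big|f(y;t)-f(y)-\sum_{a\ne b,\ a+b<2r}G_{ab}(y)\,t^a\bar t^{\,b}\Big|\le C|t|^{2r}f(y), \tag{4.3}
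$$
*where $|G_{ab}|\le Cf$, $\int G_{ab}=0$ and $G_{ba}=\overline{G_{ab}}$.*

The essential feature of (4.3) is that it has no terms with $a=b$. For $r=2$, the construction gives
$$
\Phi=2\,\mathrm{Re}\,t+\mathrm{Im}(t^2)+|t|^2\{1-2F(u)\}.
$$
The last term is the Langevin drift $|t|^2f'/f$. The general case is related in spirit to high-order corrections for invariant measures (Abdulle, Vilmart and Zygalakis (2014)). Here the degree of the correction is limited to half the order of accuracy.

**Example 1.** Take $d=r$, and define
$$
\zeta(\mathbf z)=\frac1r\sum_{j=1}^{r}e^{\mathrm i\pi(j-1)/r}z_j,\qquad t_I(\mathbf x)=s\prod_{h\in I}\zeta(\mathbf z_h).
$$
Under $P_I$, the covariates are uniform and $Y=\{V+\Phi(V,t_I(\mathbf X))\}/4$.

**Proposition 2.** *There are $\rho_0,C_0,C>0$, depending only on $r$ and $k$, such that for $\rho\le\rho_0$ and $s=C_0\rho$, the family in Example 1 is $C\rho^{4r}$-masked. Each $P_I$ belongs to $\mathcal P_r(\rho)$ and has active set $A_I$. For $l\in A_I$, we have $\|\partial_lQ_\tau\|\ge\rho$ for every $\tau$, and $\|\partial_l\mu\|\ge\rho$. The Hessians of the $Q_\tau$ are uniformly bounded, and their gradients are uniformly Lipschitz in $\tau$.*

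### 4.3. The Gaussian kernel

A cosine of the sum of the active variables is exactly masked, but it is not in the Gaussian RKHS. We multiply it by a wide, flat window.

**Example 2.** Take $d=1$, and let $W(x)=P(|x+\sigma Z|\le L)$ with $Z\sim N(0,1)$. Under $P_I$, the covariates are uniform and
$$
Y=\frac14\Big\{V+2\rho\cos\Big(\pi\sum_{h\in I}X_h\Big)\prod_{h\in I}W(X_h)\Big\}.
$$

**Proposition 3.** *There are $\rho_0,c_0,c>0$, depending only on $\sigma$ and $k$, such that for $\rho\le\rho_0$ and $L=c_0\rho^{-2/k}$, the family in Example 2 is $\exp(-c\rho^{-4/k})$-masked. Each $P_I$ belongs to $\mathcal G_k(\rho)$ and has active set $A_I$.*

## 5. Summary

Under Assumptions 1–3, screening needs no marginal signal condition, and its sample size is of order $\rho^{-4r}\log p$. Examining interactions of any fixed order does not reduce this. Under the sparse parity hypothesis, neither does any algorithm whose running time is a fixed power of $p$. For the Gaussian kernel, the cost is at least exponential in a power of $1/\rho$.

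The upper bounds use independence of the covariates. The lower bounds apply to any larger class of designs that includes the uniform one. Theorem 1 also covers the kernel $(1+\mathbf x^T\mathbf u)^r$, but Example 1 has total degree up to $rk$, so the sharp exponent for that smaller space is left open. The exact order for the Gaussian kernel is also left open.

## Appendix: Technical Proofs

Constants $c,C>0$ may change from line to line. They depend only on the fixed parameters of the statement being proved.

### A.1. Upper bounds

We use two standard facts.

- *Markov's inequality for polynomials* (DeVore and Lorentz (1993, Chap. 4)). If $v$ has degree at most $r$, then $\sup_{[-L,L]}|v'|\le r^2L^{-1}\sup_{[-L,L]}|v|$.
- *The median-of-means bound* (Lugosi and Mendelson (2019)). For i.i.d. variables with variance at most $v$, the median of $G$ independent means of $m$ terms is within $2(v/m)^{1/2}$ of the expectation with probability at least $1-e^{-G/8}$.

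**Lemma 2.** *Let $X\in[-1,1]$ have density at least $\kappa$. Let $a(\cdot)$ be a random real polynomial of degree at most $r$, independent of $X$, with $Ea(X)^2\le M^2$. Put*
$$
\beta^2=Ea'(X)^2,\qquad \omega=\max_{1\le j\le2r}|\mathrm{Cov}\{a(X)^2,X^j\}| .
$$
*Then $\omega\ge c_1\beta^{2r}/M^{2r-2}$, where $c_1=c_1(r,\kappa)>0$.*

*Proof.* Every real polynomial $v(x)=\sum_{j\le2r}v_jx^j$ satisfies
$$
Ev(X)^2\ge\kappa\int_{-1}^1v^2\ge c\Big(\sum_j|v_j|\Big)^2. \tag{A.1}
$$
In particular, the coefficients of $a$ are square integrable. Write $m(x)=Ea(x)^2=\sum_{j=0}^{2r}m_jx^j$ and $\Lambda=\sum_{j\ge1}|m_j|$. Applying (A.1) to $m-Em(X)$ gives
$$
c\Lambda^2\le\mathrm{Var}\,m(X)=\sum_{j\ge1}m_j\,\mathrm{Cov}\{a(X)^2,X^j\}\le\Lambda\omega .
$$
Hence $\Lambda\le C\omega$. Also $m_0\le M^2+\Lambda$. It follows that for every $L\ge1$,
$$
\sup_{|x|\le L}Ea(x)^2\le M^2+C\omega L^{2r}.
$$

Apply Markov's inequality to the polynomial $x\mapsto E\{Za(x)\}$, and take the supremum over random variables $Z$ with $EZ^2\le1$. This gives
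$$
\beta^2\le\sup_{|x|\le L}Ea'(x)^2\le r^4L^{-2}(M^2+C\omega L^{2r}).
$$
If $\omega=0$, letting $L\to\infty$ shows that $\beta=0$. Otherwise take $L=(2M^2/\omega)^{1/(2r)}$, which is at least one because $\omega\le2M^2$. Then $\beta^2\le CM^2(\omega/M^2)^{1/r}$, which is the claim. ∎

**Proof of Theorem 1.** We may represent $Y=Q_U(\mathbf X)$, with $U$ uniform on $(0,1)$ and independent of $\mathbf X$. If $\beta_l=0$, then $Q_\tau$ does not involve $x_l$ for almost every $\tau$. Thus $X_l$ is independent of $(Y,\mathbf X_{-l})$, and $\omega_l=0$.

If $\beta_l>0$, apply Lemma 2 with $M=1$ to the random polynomial $x_l\mapsto Q_U(x_l,\mathbf X_{-l})$. This gives $\omega_l\ge c_1\beta_l^{2r}$.

Each term averaged in Algorithm 1 has mean $\mathrm{Cov}(Y^2,X_l^j)$ and second moment at most $2\,\mathrm{Var}(Y^2)\le2$. By the median-of-means bound and a union bound, with probability at least $1-\delta$,
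$$
\max_l|\widehat\omega_l-\omega_l|\le\{8/\lfloor n/(2G)\rfloor\}^{1/2}.
$$
For large enough $c_2$, the right side is less than $c_1\rho^{2r}/2$. ∎

**Proof of Theorem 4.** The function $\mu=\int_0^1Q_\tau\,d\tau$ belongs to $\mathcal H_{K_r}$ and involves only active variables. Expand it as $\sum_{\mathbf a}\theta_{\mathbf a}e_{\mathbf a}$ in the orthonormal tensor Legendre basis, where $\mathbf a\in\{0,\dots,r\}^p$ and $\theta_{\mathbf a}=E\{Ye_{\mathbf a}(\mathbf X)\}$. If $\mathbf a$ has at most $d_0$ nonzero entries, then $Ye_{\mathbf a}(\mathbf X)$ has variance at most $C$.

(a) We have $\theta_{\mathbf a}=0$ unless $\mathbf a$ is supported on $\mathcal A^*$. For $l\in\mathcal A^*$,
$$
\rho\le\|\partial_l\mu\|\le C_1\max_{\mathbf a:\,a_l>0}|\theta_{\mathbf a}|,
$$
where $C_1=C_1(r,d_0)$. Use medians of means to estimate, within $\rho/(3C_1)$, all $O(p^{d_0})$ coefficients whose index has at most $d_0$ nonzero entries. The stated sample size suffices for this. Then $\mathcal A^*$ is the union of the supports of those $\mathbf a$ whose estimates exceed $\rho/(2C_1)$ in absolute value.

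(b) Start with $S=\emptyset$ and run $d_0$ rounds, each using two fresh batches of data. Suppose that $S\subset\mathcal A^*$ at the start of a round, and let $\mu_S=E(\mu\mid\mathbf X_S)$. Use the first batch to estimate the coefficients supported on $S$. This gives a polynomial $\widehat\mu$ in $\mathbf x_S$ with $\|\widehat\mu-\mu_S\|\le\rho$.

Condition on this batch, and put $g=\mu-\widehat\mu$ and $R=Y-\widehat\mu(\mathbf X)$. Since $\|\widehat\mu\|\le2$, equivalence of norms gives $\|\widehat\mu\|_\infty\le C$, so $ER^4\le C$. The error is centered and independent of $\mathbf X$, and therefore
$$
\mathrm{Cov}(R^2,X_l^j)=\mathrm{Cov}\{g(\mathbf X)^2,X_l^j\}.
$$
These covariances vanish for $l\notin\mathcal A^*$.

If $S\ne\mathcal A^*$, let $l$ have the largest signal in $\mathcal A^*\setminus S$. The Poincaré inequality on the cube, whose constant is $4/\pi^2<1$, gives
$$
\|g\|^2=\|\mu-\mu_S\|^2+\|\mu_S-\widehat\mu\|^2\le\sum_{j\notin S}\beta_j^2+\rho^2\le(d_0+1)\beta_l^2 .
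$$
Moreover, $\|\partial_lg\|=\beta_l$. By Lemma 2, the utility of $X_l$ for the response $R$ is at least $c_1(d_0+1)^{1-r}\rho^2$.

Apply Algorithm 1 to the residuals of the second batch, with half this value as the threshold, and add its output to $S$. This adds no inactive variable, and it adds a new active one unless $S=\mathcal A^*$. Batches of size $C\rho^{-4}\log(2p/\delta)$ make the failure probability of each of the $2d_0$ steps at most $\delta/(2d_0)$. ∎

### A.2. Proof of Lemma 1

Write $\partial=d/du$, and let $\mathcal V$ be the space of functions $f\cdot v(F)$ with $v$ a complex polynomial. Since $F'=F(1-F)$ and $f'=f(1-2F)$, we have $\partial\mathcal V\subset\mathcal V$. Every element of $\mathcal V$ is bounded in modulus by a multiple of $f$, and every element of $\partial\mathcal V$ integrates to zero. Square brackets denote the extraction of a coefficient.

*Step 1: expansion of the density.* Let $\Phi$ be any real function satisfying (i). Then (ii) holds for small $t_0$. Each partial derivative of $\Phi$ in $(u,\mathrm{Re}\,t,\mathrm{Im}\,t)$ is bounded on $\mathbb R\times\{|t|\le t_0\}$.

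Let $u(y,t)$ be the inverse of $u\mapsto u+\Phi(u,t)$. Then $|u(y,t)-y|\le1$. Since $1+\partial\Phi\ge1/2$, implicit differentiation shows that each partial derivative of $u(y,t)$ of positive order is bounded. Also,
$$
f(y;t)=f\{u(y,t)\}\,\frac{\partial u(y,t)}{\partial y},
$$
and $f\{u(y,t)\}\le ef(y)$ because $|f'|\le f$. Hence each derivative of $f(y;t)$ in $(\mathrm{Re}\,t,\mathrm{Im}\,t)$ of order at most $2r$ is bounded by $Cf(y)$. Taylor's theorem gives, uniformly in $y$,
$$
f(y;t)=f(y)+\sum_{1\le a+b<2r}G_{ab}(y)t^a\bar t^{\,b}+O\{|t|^{2r}f(y)\},
$$
with $G_{ba}=\overline{G_{ab}}$.

To identify the coefficients, take a smooth, compactly supported $\phi$. Then
$$
\int\phi(y)f(y;t)\,dy=\int\phi(u+\Phi)f\,du=\sum_{m<2r}\frac1{m!}\int\phi^{(m)}\Phi^mf\,du+O(|t|^{2r}).
$$
Integrating by parts and comparing coefficients, we obtain
$$
G_{ab}=[t^a\bar t^{\,b}]\sum_{m\ge1}\frac{(-\partial)^m}{m!}(f\Phi^m)\in\partial\mathcal V. \tag{A.2}
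$$
It remains to choose $\Phi$ so that $G_{jj}=0$ for $j=1,\dots,r-1$.

*Step 2: a triangular system.* Let $H(t)=t-\mathrm it^2/2+\cdots$ be the Taylor polynomial of degree $r$ of $-\mathrm i\log(1+\mathrm it)$. For $0\le m\le r$, define
$$
E_m(z)=[t^m]e^{-zH(t)}=[t^m](1+\mathrm it)^{\mathrm iz}=\frac{(-1)^m}{m!}\prod_{\nu=0}^{m-1}(z+\mathrm i\nu). \tag{A.3}
$$
We look for a solution of the form
$$
\Phi(u,t)=2\,\mathrm{Re}\Big\{H(t)+\sum_{j=1}^{r-1}\psi_j(u)\,t\,\bar t^{\,j}\Big\},\qquad f\psi_j\in\mathcal V .
$$
Every such function satisfies (i).

Fix $j$. If $j'>j$, neither $t\bar t^{\,j'}$ nor its conjugate divides $t^j\bar t^{\,j}$. So $G_{jj}$ does not involve $\psi_{j'}$.

Now consider a product in $\Phi^m$ that contributes to $t^j\bar t^{\,j}$ and contains the factor $\psi_jt\bar t^{\,j}$. The other $m-1$ factors multiply to a multiple of $t^{j-1}$. They contain no $\bar t$, so they all come from $H$. The coefficients of $H$ do not depend on $u$, and these products therefore contribute
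$$
\sum_{m\ge1}\frac{(-\partial)^m}{(m-1)!}\big(f\psi_j\,[t^{j-1}]H^{m-1}\big)=-\partial E_{j-1}(\partial)(f\psi_j)
$$
to (A.2). The products containing $\bar\psi_jt^j\bar t$ contribute the complex conjugate. No contributing product contains two such factors.

Among the terms that do not involve $\psi_j$, the one with $m=1$ vanishes. Indeed, the only term of $\Phi$ with equal powers of $t$ and $\bar t$ is $2\,\mathrm{Re}(\psi_1)t\bar t$. All terms with $m\ge2$ are second derivatives. Thus
$$
G_{jj}=\partial^2g_j-2\,\mathrm{Re}\big\{\partial E_{j-1}(\partial)(f\psi_j)\big\}, \tag{A.4}
$$
where
$$
g_j=[t^j\bar t^{\,j}]\sum_{m\ge2}\frac{(-\partial)^{m-2}}{m!}(f\Phi^m)\Big|_{\psi_j=0}\in\mathcal V
$$
depends only on $\psi_1,\dots,\psi_{j-1}$. Since $\Phi$ is real, so is $g_j$.

*Step 3: solving the system.* For $j=1$, we have $E_0=1$, and we take $f\psi_1=\partial g_1/2$.

For $j\ge2$, (A.3) gives $E_{j-1}(z)=z\Gamma(z)$, where all roots of the polynomial $\Gamma$, if there are any, lie in the open lower half-plane. Let $\bar\Gamma$ be the polynomial with the conjugate coefficients. Its roots lie in the open upper half-plane, so $\Gamma$ and $\bar\Gamma$ are coprime.

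By Bézout's identity, $\Theta_1\Gamma+\Theta_2\bar\Gamma=1$ for some polynomials $\Theta_1,\Theta_2$. Averaging this identity with its conjugate gives
$$
\Theta\Gamma+\bar\Theta\bar\Gamma=1,\qquad \Theta=(\Theta_1+\bar\Theta_2)/2 .
$$
Set $f\psi_j=\Theta(\partial)g_j\in\mathcal V$. Because $g_j$ is real,
$$
2\,\mathrm{Re}\big\{\partial E_{j-1}(\partial)(f\psi_j)\big\}=\partial^2(\Theta\Gamma+\bar\Theta\bar\Gamma)(\partial)g_j=\partial^2g_j .
$$
By (A.4), $G_{jj}=0$. Choosing $\psi_1,\dots,\psi_{r-1}$ in turn completes the proof. ∎

### A.3. Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Since $|\zeta|\le1$, Lemma 1 applies when $s\le t_0$. The logistic law has $EV^4=7\pi^4/15<3^4$, and $|\Phi|\le1$, so $EY^4\le1$. By (ii), the response is increasing in $V$. Hence
$$
Q_\tau(\mathbf x)=\tfrac14\big[F^{-1}(\tau)+\Phi\{F^{-1}(\tau),t_I(\mathbf x)\}\big].
$$
Both $t_I$ and $\bar t_I$ have degree at most one in each covariate, so $Q_\tau\in\mathcal H_{K_r}$. Apart from the intercept, $Q_\tau(\mathbf x)$ is a polynomial in $(\tau,\mathbf x_{A_I})$ with bounded coefficients. This gives the Hessian and Lipschitz bounds.

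Uniformly in $\tau$ and $\mathbf x$,
$$
\partial_lQ_\tau(\mathbf x)=\frac s2\,\partial_l\,\mathrm{Re}\prod_{h\in I}\zeta(\mathbf z_h)+O(s^2).
$$
Integrating over $\tau$ gives the same expansion for $\partial_l\mu$.

Suppose that $l$ is the $j$-th variable of a block $h_0\in I$. The derivative on the right is
$$
r^{-1}\mathrm{Re}\Big\{e^{\mathrm i\pi(j-1)/r}\prod_{h\in I\setminus\{h_0\}}\zeta(\mathbf z_h)\Big\}.
$$
At the signed unit vectors, $\zeta$ takes all the values $e^{\mathrm i\pi m/r}/r$, $m\in\mathbb Z$. Since $k\ge2$, the displayed polynomial takes the value $r^{-k}$, so its norm is positive. Taking $C_0$ large and then $\rho_0$ small proves the signal bounds.

It remains to verify masking. The map $(z_1,\dots,z_r)\mapsto(-z_r,z_1,\dots,z_{r-1})$ preserves the uniform law and multiplies $\zeta$ by $e^{\mathrm i\pi/r}$. Therefore
$$
E\zeta^a\bar\zeta^{\,b}=0\qquad\text{when } 0<|a-b|<2r .
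$$
For $a\ne b$ and $a+b<2r$, set
$$
f_0(y)=4f(4y),\qquad c_{ab}(y)=s^{a+b}\frac{G_{ab}(4y)}{f(4y)},\qquad w_{ab}=\zeta^a\bar\zeta^{\,b}.
$$
By Lemma 1, these satisfy (4.2) for small $s$. The density (4.1) is at least $f_0/2$. By (4.3), it differs from the conditional density under $P_I$ by at most $Cs^{2r}f_0$. Hence $\chi^2(P_I,\widetilde P_I)\le2C^2s^{4r}$. ∎

**Proof of Proposition 3.** The Gaussian RKHS on $\mathbb R^k$ has squared norm
$$
C\int|\widehat g(\mathbf v)|^2e^{\sigma^2|\mathbf v|^2/4}\,d\mathbf v ,
$$
where $\widehat g$ is the Fourier transform (Wendland (2005, Thm. 10.12)). Taking real parts and restricting to the cube do not increase this norm.

The Fourier transform of $W$ is that of $1_{[-L,L]}$ multiplied by $e^{-\sigma^2v^2/2}$. The function $\exp\{\sigma^2v^2/4-\sigma^2(v-\pi)^2\}$ is bounded. By Plancherel's identity, the univariate function $e^{\mathrm i\pi x}W(x)$ thus has squared RKHS norm at most $CL$. Since
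$$
\mu(\mathbf x)=\frac\rho2\,\mathrm{Re}\prod_{h\in I}e^{\mathrm i\pi x_h}W(x_h),
$$
we obtain $\|\mu\|_{\mathcal H_K}^2\le\rho^2(CL)^k\le1$ for small $c_0$.

Put $\theta=\pi\sum_{h\in I}x_h$ and $\widetilde\mu=(\rho/2)\cos\theta$. For $L\ge2$ and $|x|\le1$, the normal tail bound gives
$$
|1-W(x)|+|W'(x)|\le Ce^{-cL^2}.
$$
So $\mu-\widetilde\mu$ and its first derivatives are $O(\rho e^{-cL^2})$ on the cube. For $l\in I$, we have $\|\partial_l\widetilde\mu\|=\pi\rho/\sqrt8>1.1\rho$. Hence $\beta_l\ge\rho$ for small $\rho$. The bound $EY^4\le1$ follows as before.

Let $\widetilde P_I$ be the law with $\widetilde\mu$ in place of $\mu$. Expand its conditional density in a Fourier series:
$$
4f(4y-2\rho\cos\theta)=\sum_{j\in\mathbb Z}f_j(y)e^{\mathrm ij\theta}.
$$
For $\rho\le1/2$, $f_0$ is a density with $f_0(y)\ge4f(4y)/e$. For $j\ne0$, we have $\int f_j=0$, and two integrations by parts in $\theta$ give $|f_j(y)|\le C\rho j^{-2}f(4y)$. Thus (4.1) and (4.2) hold for small $\rho$, with $c_j=f_j/f_0$ and $w_j(x)=e^{\mathrm ij\pi x}$, $j\neq 0$.

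Finally, $\log f$ is 1-Lipschitz, so $|\log(dP_I/d\widetilde P_I)|\le C\rho e^{-cL^2}$. For small $\rho$, this gives $\chi^2(P_I,\widetilde P_I)\le\exp(-c\rho^{-4/k})$. ∎

### A.4. Lower bounds

**Proof of Proposition 1.** Let $\mathcal E$ be any event determined by the data and an independent random seed. By the Cauchy–Schwarz inequality,
$$
P_I^n(\mathcal E)^2\le(1+\eta)^n\widetilde P_I^n(\mathcal E)\le e^{n\eta}\widetilde P_I^n(\mathcal E). \tag{A.5}
$$
Let $P_0$ be the law under which $\mathbf X$ is uniform and $Y$ is independent of it with density $f_0$.

(a) Put $D=\lfloor p^{1-\alpha}\rfloor$. For each block $h$, rank the variables outside $B_h$ using only the sets $S$ disjoint from $B_h$. Let $\widehat{\mathcal A}^{(h)}$ consist of the top $D$ of them, or all of them if there are fewer.

Suppose that $l\in\widehat{\mathcal A}_D\cap A_I$. A set attaining the score of $l$ has fewer than $k$ elements, so it misses $B_h$ for some $h\in I$. Deleting the sets that meet $B_h$ leaves the score of $l$ unchanged and raises no other score. Hence $l\in\widehat{\mathcal A}^{(h)}\cap A_{I\setminus\{h\}}$.

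For $h\in I$, (4.2) shows that $(\mathbf X_{-B_h},Y)$ has the same law under $\widetilde P_I$ as under $P_0$. Consequently,
$$
\widetilde P_I^n(\widehat{\mathcal A}_D\cap A_I\ne\emptyset)\le\sum_{h\in I}P_0^n\big(\widehat{\mathcal A}^{(h)}\cap A_{I\setminus\{h\}}\ne\emptyset\big).
$$

Choose $I$ uniformly, and then $h$ uniformly from $I$. Given $h$, the set $I\setminus\{h\}$ is a uniform $(k-1)$-subset of the other $N-1$ blocks. The set $\widehat{\mathcal A}^{(h)}$ meets at most $D$ blocks, and its law under $P_0$ does not depend on $I$. The average of the right side is therefore at most
$$
\frac{k(k-1)D}{N-1}\le\frac{k^2D}{N}\le2dk^2p^{-\alpha}.
$$
This bound holds for at least one $I$. Applying (A.5) with $e^{n\eta}\le p^{\alpha/2}$ proves (a).

(b) We first rewrite (4.1) using real functions. Let $\theta_j=2\pi j/(2k+1)$. For complex numbers $c,w_1,\dots,w_k$,
$$
\mathrm{Re}\Big(c\prod_{h=1}^kw_h\Big)=\frac{2^k}{2k+1}\sum_{j=0}^{2k}\mathrm{Re}(ce^{-\mathrm ik\theta_j})\prod_{h=1}^k\mathrm{Re}(e^{\mathrm i\theta_j}w_h).
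$$
To see this, expand $e^{-\mathrm ik\theta}\prod_h\mathrm{Re}(e^{\mathrm i\theta}w_h)$. Its frequencies lie in $[-2k,0]$, and its constant term is $2^{-k}\prod_hw_h$. Averaging over the $\theta_j$ extracts that term. Now multiply by $c$ and take real parts.

It follows that (4.1) equals
$$
f_0(y)\Big\{1+\sum_m\pi_mu_m(y)\prod_{h\in I}v_m(\mathbf z_h)\Big\},
$$
where $\pi_m\ge0$ and $\sum_m\pi_m\le1/2$. The functions $u_m$ and $v_m$ are real and bounded by one in absolute value. They have mean zero under $f_0$ and the uniform law, respectively. None of these quantities depends on $I$.

Given a parity example $(\boldsymbol\xi,\ell)$, select the index $m$ with probability $2\pi_m$. Then draw, independently,

- each block $\mathbf z_h$, $h\le N$, with density $1+\xi_hv_m$ relative to the uniform law;
- the response with density $f_0(1+\ell u_m)$;
- any leftover covariates uniformly.

With the remaining probability $1-2\sum_m\pi_m$, draw from $P_0$ instead. Averaging over the parity example gives
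$$
E\Big[\{1+\ell u_m(y)\}\prod_{h\le N}\{1+\xi_hv_m(\mathbf z_h)\}\Big]=1+\frac12u_m(y)\prod_{h\in I}v_m(\mathbf z_h).
$$
So the output has exactly the law $\widetilde P_I$. The transformation takes $O(p)$ steps and does not use $I$.

Run the given algorithm on $n$ such outputs, stopping it after $\mathcal T$ steps. By (A.5), it returns $A_I$ with probability at least $1/(4p^{1/2})$. Repeat this independently $\lceil12p^{1/2}\rceil$ times, and list the $k$-element sets $J$ for which $A_J$ is returned. The list contains $I$ with probability at least $1-e^{-3}$.

For each candidate $J$, $E(\ell\prod_{h\in J}\xi_h)$ equals $1/2$ if $J=I$ and zero otherwise. By Hoeffding's inequality, $C\log p$ fresh examples estimate all these expectations with error less than $1/4$, with probability at least $0.9$. The candidate with the largest estimate is thus $I$ with probability greater than $2/3$. The total time is $O(p^{1/2}\mathcal T+p\log p)=O(p^{1/2}\mathcal T)$. ∎

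**Proofs of Theorems 2, 3 and 5.** Theorem 2 follows from Proposition 1(a) and Proposition 2 with $k=q+1$. Theorem 3 follows from Proposition 1(b) and Proposition 2. Theorem 5 follows from Propositions 1 and 3. ∎
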